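# VECTOR DUALITY FOR CONCAVELIKE PROGRAMS WHOSE CONSTRAINT CONE MAY HAVE NO INTERIOR

Claude

*Autonomous unpublished manuscript*

The partially strong duality theorem of Tran Quoc Chien is extended to programs which need not be concave and whose constraint cone need not have interior points. For such a cone, Slater's condition is replaced by the Attouch–Brezis condition. In Fréchet spaces this suffices in two cases: for concavelike Borel data on a separable space, and for closed data which are concavelike on every segment of an open or closed convex domain. The second case rests on an open mapping theorem for closed multifunctions which carry segments to convex sets. Applications to quasidifferentiable duality and to vector fractional programs follow.

## 0. INTRODUCTION

A strong duality theorem usually needs both concavity and a constraint qualification. Theorem 2.5 of Tran Quoc Chien [1] assumes concave data, a constraint cone with interior points, and a Slater point.

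Each requirement has been relaxed separately. If the cone has interior points, concavity may be replaced by concavelikeness in the sense of Fan [2], or by quasiconcavity and upper semicontinuity of the Lagrangians (see [3], [4]). If the data are concave and closed and the spaces are Fréchet, the cone may be arbitrary, and it is enough that the attainable right-hand sides generate, as a cone, a closed subspace (see [5]–[7]). This is the Attouch–Brezis condition. Its sufficiency comes from the Robinson–Ursescu theorem [8], [9], which requires a convex graph.

When both concavity and interior points are missing, the general results known to us impose topological conditions on the image of the program (see [10]), or characterize duality through a closed cone built from this image and the optimal value (see [11]). Here we prove that the Attouch–Brezis condition itself remains sufficient for the two classes of concavelike programs in 2.5, (H2) and (H3). For separable spaces we use the Baire property of analytic sets, a classical device (see [12], and [13] for automatic openness of convex relations). Without separability this device fails even for linear data. It is replaced by Theorem 1.7, which we believe to be new.

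Section 1 contains the open mapping theorem. Section 2 gives strong and converse duality, which include Theorem 2.5 of [1]. In Section 3, for Fréchet spaces, arc-wise differentiability is removed from the strict duality theorem of [1]. Local solvability is removed as well when the cone has nonempty relative interior. Section 4 treats fractional programs.

## 1. NOTATION AND PRELIMINARIES

**1.1.** All locally convex spaces are real and Hausdorff. We write $X'$ for the dual of $X$, $K^*$ for the dual cone of $K$, and $\operatorname{cone}A=\{\lambda a\mid\lambda\ge0,\ a\in A\}$. The algebraic interior of $A$ is $\operatorname{core}A$. In a normed space, $B(z,r)$ is an open ball.

If a convex set has interior points, its interior is dense in it and coincides with its core and with the interior of its closure. In a Fréchet space a set with a core point is nonmeagre. Hence a closed convex set in such a space has equal core and interior.

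**1.2.** A locally convex space $Z$ is *ultrabornological* if it is an inductive limit of Banach spaces. Fréchet spaces and their inductive limits are ultrabornological.

Let $Z$ be such a space and $A\subset Z$ a convex set with $0\in\operatorname{core}A$. *If $J^{-1}(A)$ has an interior point for every continuous linear map $J$ from a separable Banach space into $Z$, then $0\in\operatorname{int}A$.* Indeed, each such $J^{-1}(A)$ is a neighbourhood of $0$ by 1.1. The same follows for arbitrary Banach spaces, since a null sequence lies in a separable closed subspace. Thus $A\cap(-A)$ is a neighbourhood of $0$.

**1.3.** Let $K$ be a closed convex cone in a locally convex space $P$, let $X_0\subset X$, and let $F:X_0\to P$. We call $F$

- *concavelike* if $F(X_0)-K$ is convex;
- *concavelike on segments* if $X_0$ is convex and $F(I)-K$ is convex for every closed segment $I\subset X_0$;
- *closed* if $\{(x,p)\mid F(x)-p\in K\}$ is closed in $X_0\times P$.

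A single point counts as a segment. A $K$-concave map is concavelike on segments, and the latter property implies concavelikeness. If $\sigma F$ is upper semicontinuous for every $\sigma\in K^*$, then $F$ is closed.

The next fact is known (see [3], [4]).

**1.4. Proposition.** Let $X_0$ be convex. If every $\sigma F$, $\sigma\in K^*$, is quasiconcave and upper semicontinuous on segments, then $F$ is concavelike on segments.

*Proof.* Let $I$ be a segment, $p\in\operatorname{co}F(I)$, and $\Lambda\subset K^*$ a polytope. Sion's minimax theorem [14] gives
$$\max_{x\in I}\min_{\sigma\in\Lambda}\sigma(F(x)-p)=\min_{\sigma\in\Lambda}\max_{x\in I}\sigma(F(x)-p)\ge0 .$$
So the compact sets $\{x\in I\mid\sigma(F(x)-p)\ge0\}$, $\sigma\in K^*$, have the finite intersection property. A common point satisfies $F(x)-p\in K$. ∎

**1.5. Lemma.** Let $S\subset P$ be a convex cone, $e\in\operatorname{int}S$, and $Q$ a vector space. Let $M\subset P\times Q$ be convex, with $M-(S\times\{0\})\subset M$. If $(p_0,q_0)\in M$ and $q_0$ is a core point of the projection of $M$ to $Q$, then $(p_0-e,q_0)\in\operatorname{core}M$.

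*Proof.* Given $(p,q)$, choose $\varepsilon>0$ and $p_1$ with $(p_1,q_0+\varepsilon q)\in M$. For small $s>0$ we have $(p_0+s(p_1-p_0),\,q_0+s\varepsilon q)\in M$ and $e+s(p_1-p_0-\varepsilon p)\in S$. Subtraction gives $(p_0-e,q_0)+s\varepsilon(p,q)\in M$. ∎

Below, a multifunction $\Gamma$ may have empty values, and $\Gamma(C)=\bigcup_{x\in C}\Gamma(x)$. If $\Gamma$ carries segments to convex sets, it carries all convex sets to convex sets.

**1.6. Lemma.** Let $C$ be a closed convex subset of a Fréchet space $X$, and let $E$ be a separable Banach space. Suppose that $\Gamma:C\rightrightarrows E$ has closed graph and carries segments to convex sets. If $\Gamma(C)$ is nonmeagre, then it has an interior point.

*Proof.* Suppose that $\operatorname{int}\Gamma(C)=\emptyset$. Call a closed convex set $L\subset C$ *large* if $\Gamma(L)$ is nonmeagre. Let $|\cdot|_1\le|\cdot|_2\le\cdots$ be seminorms defining the topology of $X$.

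*Step 1. If $L$ is large and $U$ is a closed absolutely convex neighbourhood of $0$ in $X$, then $L\cap(s+U)$ is large for some $s\in X$.*

Choose $p\in\operatorname{int}\overline{\Gamma(L)}$ with $p\notin\Gamma(L)$. We first construct large sets $L=L_0\supset L_1\supset\cdots$ such that, for $k\ge1$, the seminorm $|\cdot|_k$ is bounded on $L_k$ and $p\in\operatorname{int}\overline{\Gamma(L_k)}$.

Given $L_{k-1}$, the sets $L^m=\{x\in L_{k-1}\mid |x|_k\le m\}$ are large for all sufficiently large integers $m$. The increasing union of the sets $\operatorname{int}\overline{\Gamma(L^m)}$ is open and convex, and its closure contains $\Gamma(L_{k-1})$. By 1.1 it contains $p$. Thus a suitable $L^m$ serves as $L_k$.

Choose positive $r_k\to0$ with $B(p,r_k)\subset\overline{\Gamma(L_k)}$, and countable dense sets $D_k\subset\Gamma(L_k)$. For each $a\in D_k$ fix $q(k,a)\in L_k$ with $a\in\Gamma(q(k,a))$. Let $X_1$ be the linear span of all the points $q(k,a)$, and let $\Sigma$ be a countable dense subset of $X_1$.

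The set $N=\Gamma(L)\cap B(p,r_1)$ is nonmeagre. Indeed, it contains a point $n_0$, and convexity gives $\Gamma(L)\subset\bigcup_{m\geq1}(n_0+m(N-n_0))$.

Take any $z_0\in N$, and $x_0\in L$ with $z_0\in\Gamma(x_0)$. Suppose that $x_{k-1}\in L$ and $z_{k-1}\in\Gamma(x_{k-1})\cap B(p,r_k)$ have been chosen. Since $2p-z_{k-1}\in\overline{D_k}$, there is $a_k\in D_k$ such that
$$z_k=\tfrac12(z_{k-1}+a_k)\in B(p,r_{k+1}).$$
Put $q_k=q(k,a_k)$. The image of $[x_{k-1},q_k]$ is convex, so $z_k\in\Gamma(x_k)$ for some
$$x_k=(1-\varepsilon_k)x_{k-1}+\varepsilon_kq_k,\qquad0\le\varepsilon_k\le1 .$$
The sequence $(q_k)$ is bounded, because $q_k\in L_j$ for $k\ge j$. Hence $(x_k)$ is bounded too.

If $\sum\varepsilon_k<\infty$, then $\sum_k|x_k-x_{k-1}|_j<\infty$ for every $j$, so $x_k$ converges to some $x\in L$. As $z_k\to p$, closedness of the graph gives $p\in\Gamma(x)$, which is false.

Therefore $\sum\varepsilon_k=\infty$, and $\theta_k=\prod_{i\le k}(1-\varepsilon_i)\to0$. Since $x_k-\theta_kx_0\in X_1$, we have $x_k\in s+U$ for some $k$ and some $s\in\Sigma$. Consequently
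$$z_0=2^kz_k-\sum_{i=1}^k2^{i-1}a_i\ \in\ 2^k\,\Gamma(L\cap(s+U))-\sum_{i=1}^k2^{i-1}a_i .$$
There are only countably many choices of $k,s,a_1,\dots,a_k$, and the corresponding sets on the right cover $N$. One of them is nonmeagre, which proves Step 1.

*Step 2.* By Step 1 there are large sets $C_1\supset C_2\supset\cdots$ such that $C_n$ has $|\cdot|_n$-diameter at most $1/n$. Choose balls $B(c_n,\rho_n)\subset\overline{\Gamma(C_n)}$ and numbers $\alpha_n>0$ with
$$\sum\alpha_n=1,\qquad\sum\alpha_n(\|c_n\|+\rho_n)<\infty .$$
Put $c=\sum\alpha_nc_n$. Let $z\in B(c,\alpha_1\rho_1)$ and $u_0=z-c$.

If $\|u_{n-1}\|<\alpha_n\rho_n$, then $c_n+u_{n-1}/\alpha_n\in\overline{\Gamma(C_n)}$. We can therefore choose $y_n\in C_n$ and $b_n\in\Gamma(y_n)$ so that
$$u_n=u_{n-1}-\alpha_n(b_n-c_n)\quad\text{satisfies}\quad\|u_n\|<\alpha_{n+1}\rho_{n+1}.$$
Then $u_n\to0$, so $z=\sum\alpha_nb_n$.

The sequence $(y_n)$ is Cauchy, so its closed convex hull $H\subset C$ is compact. The set $\Gamma(H)$ is convex. It is also closed, because $H$ is compact and the graph is closed. It contains every $b_n$, and hence $z$. We have shown that $B(c,\alpha_1\rho_1)\subset\Gamma(C)$, a contradiction. ∎

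**1.7. Theorem (Open Mapping).** Let $X$ be a Fréchet space and $Z$ an ultrabornological space. Let $X_0\subset X$ be a convex set which is a countable union of closed convex sets. Suppose that $\Gamma:X_0\rightrightarrows Z$ carries segments to convex sets and has a graph closed in $X_0\times Z$. Then
$$\operatorname{core}\Gamma(X_0)=\operatorname{int}\Gamma(X_0).$$

*Proof.* After a translation, let $0$ be the given core point. Let $J:E\to Z$ be continuous and linear, with $E$ a separable Banach space. The multifunction $J^{-1}\Gamma$ has closed graph and carries segments to convex sets. Its range has a core point and is thus nonmeagre. So one of the closed convex sets forming $X_0$ has a nonmeagre image. By 1.6, $J^{-1}(\Gamma(X_0))$ has an interior point, and 1.2 applies. ∎

**1.8. Remark.** The domain $X_0$ may be any closed convex set. It may also be any open convex set, since such a set is the union of the sets $x_0+(1-1/n)(\overline{X_0}-x_0)$ for a fixed $x_0\in X_0$.

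The theorems in [8], [9] assume that the graph is convex. They then give openness at individual points, and [9] allows $Z$ to be barrelled. We claim neither of these in 1.7. With a convex graph one may take $\varepsilon_k=1/2$ above, whereas here nothing is known about these weights. Step 1 deals with this difficulty, and Step 2 adapts Banach's classical iteration.

**1.9.** We use the terminology of [1]. Let a program have the set of feasible values $A$ in a space $W$ ordered by a cone $W_+$. A point $w\in\overline A$ is a *supremum* if $(w+\operatorname{int}W_+)\cap A=\emptyset$, and an *infimum* if $(w-\operatorname{int}W_+)\cap A=\emptyset$. The sets of these points are denoted by $\mathcal S$ and $\mathcal I$. A feasible solution is *optimal* if its value belongs to the relevant set.

## 2. NONDIFFERENTIABLE DUALITY

**2.1.** Let $X,Y,Z,W$ be locally convex spaces. Let $W_+\subsetneq W$ and $Y_+\subset Y$ be closed convex cones with interior points, and let $T\subset Z$ be any closed convex cone. For maps $f,g,h$ from a nonempty set $X_0\subset X$ to $W,Y,Z$, consider
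$$f(x)\to\sup,\qquad g(x)\in Y_+,\quad h(x)\in T,\quad x\in X_0.\tag{P}$$
Its feasible set is $V$. Either constraint can be omitted by taking $Y=\{0\}$ or $Z=\{0\}$.

**2.2.** Following [1], we describe the objective by a map $\varphi:X_0\times W_0\to\tilde W$. Here $W_0\subset W$, and $\tilde W$ is a locally convex space ordered by a closed convex cone $\tilde W_+\ne\tilde W$ with interior points. We require
$$f(x)-w\in\operatorname{int}W_+\iff\varphi(x,w)\in\operatorname{int}\tilde W_+\qquad(x\in X_0,\ w\in W_0).\tag{2.2.1}$$
One possible choice is $\varphi(x,w)=f(x)-w$. Put
$$F_w=(\varphi(\cdot,w),g,h),\qquad K=\tilde W_+\times Y_+\times T,\qquad Z_0=\operatorname{span}(h(X_0)-T).$$

**2.3.** The dual program is
$$\left.\begin{array}{l}w\to\inf\\[2pt] \sup_{x\in X_0}\big(\mu\varphi(x,w)+\eta g(x)+\tau h(x)\big)\le0\\[2pt] w\in W_0,\quad\mu\in\tilde W_+^*\setminus\{0\},\quad\eta\in Y_+^*,\quad\tau\in T^*.\end{array}\right\}\tag{D}$$
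For $Z=\{0\}$ this is the nondifferentiable dual of [1].

**2.4. Theorem (Weak Duality).** If $x\in V$ and $w$ is a feasible value of (D), then $f(x)-w\notin\operatorname{int}W_+$.

*Proof.* We argue as in [1]. Otherwise (2.2.1) gives $\mu\varphi(x,w)>0$, while $\eta g(x)+\tau h(x)\ge0$. This violates the dual constraint. ∎

**2.5.** For a given $w\in W_0$ we shall need one of the following hypotheses.

**(H1)** $F_w$ is concavelike and $Z_0$ is finite dimensional.

**(H2)** $X$ is a separable Fréchet space, $X_0$ is a Borel set, and $Z_0$ is ultrabornological. The maps $\varphi(\cdot,w),g,h$ are Borel, and $F_w$ is concavelike.

**(H3)** $X$ is a Fréchet space, $X_0$ is convex and is a countable union of closed convex sets, and $Z_0$ is ultrabornological. The map $F_w$ is closed and concavelike on segments.

Here $Z_0$ carries the induced topology. It is ultrabornological, in particular, if it is a closed subspace of a Fréchet space.

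**2.6. Theorem (Existence of Multipliers).** Let $w\in W_0$ satisfy one of (H1)–(H3), and let $e\in\operatorname{int}\tilde W_+$. Let $(y_0,z_0)$ be a core point, in $Y\times Z_0$, of $(g,h)(X_0)-(Y_+\times T)$. Then $w$ is a feasible value of (D) if and only if there is $c\in R$ such that
$$F_w(x)-t(ce,y_0,z_0)\notin K\qquad\text{for all }x\in X_0,\ t>0.\tag{2.6.1}$$

*Proof.* Put $M=F_w(X_0)-K$. If $(w,\mu,\eta,\tau)$ is dual feasible, then $\lambda=(\mu,\eta,\tau)$ is nonpositive on $M$. Since $\mu(e)>0$, we have $\lambda(ce,y_0,z_0)>0$ for large $c$. This gives (2.6.1).

Conversely, assume (2.6.1). By 1.5, the convex set $M$ has a core point $m=(a,y_0,z_0)$ in $\tilde W\times Y\times Z_0$. It does not meet the ray $\{t(ce,y_0,z_0)\mid t>0\}$. Two disjoint convex sets, one with a core point, can be separated by a nonzero linear functional (see [15]). We obtain $\lambda=(\mu,\eta,\tau)\neq0$, not yet known to be continuous, such that
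$$\lambda\le0\ \text{ on }M,\qquad\lambda(ce,y_0,z_0)\ge0 .$$
As $m$ is a core point, $\lambda(m)<0$, and hence $\mu\ne0$. Since $M-K=M$, the functional $\lambda$ is nonnegative on $K$. Thus $\mu$ and $\eta$ are nonnegative on cones with interior points, so they are continuous.

To prove that $\tau$ is continuous, define
$$\Gamma(x)=\{z\in Z_0\mid F_w(x)-(a,y_0,z_0+z)\in K\}.$$
The set $A=\Gamma(X_0)=\{z\mid m+(0,0,z)\in M\}$ is convex and has $0$ as a core point. Moreover $\tau\le-\lambda(m)$ on $A$. It therefore suffices to show that $0\in\operatorname{int}A$.

Under (H1) this is immediate.

Under (H3), $\Gamma$ has closed graph. For every segment $I$, the set $\Gamma(I)$ is a translated section of the convex set $F_w(I)-K$. So Theorem 1.7 applies.

Under (H2), let $J:E\to Z_0$ be continuous and linear, with $E$ a separable Banach space. The relation $Ju\in\Gamma(x)$ means
$$\varphi(x,w)\in a+\tilde W_+,\qquad g(x)\in y_0+Y_+,\qquad h(x)-z_0-Ju\in T .$$
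These conditions define a Borel subset of $X\times E$. For the last one, note that closed subsets of $Z\times E$ belong to the product of the Borel $\sigma$-algebras, because $E$ has a countable base. The projection $A_1=J^{-1}(A)$ is therefore analytic and has the Baire property ([16], Theorem 21.6). Being nonmeagre, it is comeagre in some open ball. For $u$ in this ball, both $A_1$ and $2u-A_1$ are comeagre near $u$, so they meet. Convexity gives $u\in A_1$. Now 1.2 applies.

Finally, extend $\tau$ continuously to $Z$. Since $T$ and $h(X_0)$ lie in $Z_0$, the quadruple $(w,\mu,\eta,\tau)$ is dual feasible. ∎

**2.7. Theorem (Strong and Converse Duality).** Let every $w\in W_0$ satisfy one of (H1)–(H3). Assume that
$$\exists x_0\in X_0:\quad g(x_0)\in\operatorname{int}Y_+,\quad h(x_0)\in T,\tag{2.7.1}$$
$$\operatorname{cone}(h(X_0)-T)=Z_0.\tag{2.7.2}$$
Put $N=f(V)-\operatorname{int}W_+$. Then the set of feasible values of (D) is exactly $W_0\setminus N$. Moreover,
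$$\mathcal S(P)\cap W_0\ \subset\ \operatorname{bd}N\cap W_0\ \subset\ \mathcal I(D),$$
every point of $\operatorname{bd}N\cap W_0$ is attained in (D), and
$$\mathcal I(D)\cap\operatorname{int}W_0=\operatorname{bd}N\cap\operatorname{int}W_0 .$$

*Proof.* By 2.4, no point of $N$ is a feasible value. Let $w\in W_0\setminus N$. The convex set $h(X_0)-T$ contains $0$, and by (2.7.2) this is a core point in $Z_0$. Lemma 1.5, with $p_0=e=g(x_0)$, shows that we may take $(y_0,z_0)=(0,0)$ in 2.6. If $F_w(x)-t(e,0,0)\in K$ with $t>0$ and $e\in\operatorname{int}\tilde W_+$, then $x\in V$ and (2.2.1) gives $w\in N$. So (2.6.1) holds with $c=1$, and $w$ is a feasible value.

The set $N$ is open, $\overline{f(V)}\subset\overline N$, and $\overline N-\operatorname{int}W_+\subset N$. Thus $\mathcal S(P)=\overline{f(V)}\setminus N\subset\operatorname{bd}N$. A point $w\in\operatorname{bd}N\cap W_0$ is a feasible value, and no point of $w-\operatorname{int}W_+$ is one. Hence $w$ is an attained infimum.

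Conversely, let $w\in\mathcal I(D)\cap\operatorname{int}W_0$. As a limit of feasible values, $w\notin N$. For $u\in\operatorname{int}W_+$ and small $t>0$, the point $w-tu$ lies in $W_0$ and is not a feasible value, so it lies in $N$. Therefore $w\in\operatorname{bd}N$. ∎

**2.8. Remark.** Theorem 2.5 of [1] follows by taking $Z=\{0\}$ and concave data, for which (H1) holds. For closed concave data in Fréchet spaces, (H3) recovers duality under the Attouch–Brezis condition. Condition (2.6.1) is a form of Gale's bounded steepness [17]. The new point in 2.6 is that the algebraic multiplier is automatically continuous.

**2.9. Remark.** The following examples mark the limits of (H2) and (H3). Let $Z=\ell^2$, $T=\{0\}$, $W_0=W=R$, and let $l$ be a discontinuous linear functional on $Z$. Omit $g$, and put $f=l\circ h$ and $\varphi=f-w$.

Whenever $h(X_0)=Z$, the map $F_w$ is concavelike, conditions (2.7.1) and (2.7.2) hold, and $\mathcal S(P)=\{0\}$. Nevertheless (D) is infeasible, since its constraint would force $\mu l+\tau=0$.

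**2.9.1.** *Concavelikeness alone does not suffice in (H3), even for continuous data on a Hilbert space.* Let $X_0=X=\ell^2(Z)$, with coordinates indexed by the points of $Z$, and put
$$h(x)=\sum_{z\in Z}(x_z-1)_+\,z .$$
On the ball $B(x,1/2)$, only the finitely many indices with $|x_z|>1/2$ contribute. Hence $h$ and $f$ are continuous. Clearly $h$ is onto.

**2.9.2.** *Separability cannot be dropped from (H2), even for linear data.* Let $\mathcal B$ be a Hamel basis of $Z$. Let $X_0$ consist of the finitely supported vectors of $X=\ell^2(\mathcal B)$, and put $h(x)=\sum x_bb$. Then $X_0$ is the union of the closed sets
$$\{x\mid\text{for every }b,\ x_b=0\text{ or }|x_b|\ge1/n\}.$$
On each of them the support is locally constant, so $f$ and $h$ are continuous there. Thus the data are Borel.

**2.9.3.** *Completeness of $X$ cannot be dropped.* Take $X_0=X=Z$ with the norm $\|z\|+|l(z)|$, and let $h$ be the identity. Then $X$ is separable, and $f,h$ are linear and continuous.

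## 3. QUASIDIFFERENTIABLE DUALITY

**3.1.** In this section $X$ and $Z$ are Fréchet spaces, $X_0$ is open and convex, $\tilde W=W$ and $\tilde W_+=W_+$. We also assume that $\varphi(x,f(x))=0$ whenever $f(x)\in W_0$.

The maps $\varphi(\cdot,w),g,h$ are assumed quasidifferentiable at every point of $X_0$, as in the definition of the dual in [1, 3.3]. For $h$ this means that the one-sided directional derivatives $h'(a,d)$ exist weakly and that, for each $\tau\in T^*$,
$$\tau h'(a,d)=\inf\{v(d)\mid v\in\partial^\sim(\tau h)(a)\},$$
where $\partial^\sim(\tau h)(a)\subset X'$ is nonempty, convex and weak\* closed. The definitions for $\varphi$ and $g$ are the same. These sets are pointwise bounded, hence weak\* compact by the Banach–Steinhaus and Alaoglu theorems.

Finally, each Lagrangian $k=\mu\varphi(\cdot,w)+\eta g+\tau h$, with $w\in W_0$, $(\mu,\eta,\tau)\in K^*$ and $\mu\ne0$, is assumed *directionally pseudoconcave*:
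$$k(x)>k(a)\ \Rightarrow\ k'(a,x-a)>0\qquad(a,x\in X_0).$$

**3.2.** The quasidifferentiable dual of [1] is
$$\left.\begin{array}{l}w\to\inf\\[2pt] \mu\varphi(x,w)+\eta g(x)+\tau h(x)\le0\\[2pt] 0\in\partial^\sim(\mu\varphi)(x,w)+\partial^\sim(\eta g)(x)+\partial^\sim(\tau h)(x)\\[2pt] x\in X_0,\quad w\in W_0,\quad(\mu,\eta,\tau)\in K^*,\quad\mu\ne0 .\end{array}\right\}\tag{$\mathcal D$}$$
By compactness and separation, the inclusion is equivalent to $k'(x,\cdot)\le0$. It implies that $x$ maximizes $k$. Every feasible value of $(\mathcal D)$ is therefore a feasible value of (D), and weak duality holds.

**3.3. Lemma.** For every $\sigma\in K^*$, the function $\sigma F_w$ is quasiconcave and continuous. In particular, $V$ is convex, and $F_w$ is closed and concavelike on segments.

*Proof.* First let $k=\sigma F_w$ have $\mu\ne0$. For each $a\in X_0$ choose $v_a\in X'$ with $k'(a,\cdot)\le v_a$. Then
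$$k(x)>k(a)\ \Rightarrow\ v_a(x-a)>0.\tag{3.3.1}$$
The conclusion cannot hold at both ends of a segment containing $a$. Hence $k$ is quasiconcave. It is also continuous on lines, being directionally differentiable.

A nonempty set $A=\{k>c\}$ is thus convex and consists of core points. By 1.1, $A\subset\operatorname{int}\overline A$. Suppose that some $a\in X_0\cap\operatorname{int}\overline A$ has $k(a)\le c$. By (3.3.1), $v_a$ is nonzero and is nonnegative on a neighbourhood of $0$, which is absurd. So $A=X_0\cap\operatorname{int}\overline A$ is open, and $k$ is lower semicontinuous.

If $a\in X_0\cap\overline A$ and $x\in A$, then $[x,a)\subset A$, whence $k(a)\ge c$. This proves upper semicontinuity.

If $\mu=0$, then $\sigma F_w$ is both a pointwise limit and a difference of Lagrangians with $\mu\ne0$. It is therefore quasiconcave and continuous. The remaining assertions follow from 1.3 and 1.4. ∎

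**3.4. Lemma.** Let $x^*\in V$ and $w^*=f(x^*)\in W_0$, and write $\psi=\varphi(\cdot,w^*)$. Suppose that
$$\psi'(x^*,d)\in\operatorname{int}W_+,\qquad g(x^*)+g'(x^*,d)\in\operatorname{int}Y_+ .$$
If $x(t)=x^*+td+o(t)$, then $\psi(x(t))\in\operatorname{int}W_+$ and $g(x(t))\in Y_+$ for small $t>0$. The statement also holds with $g$ omitted.

*Proof.* Put $G=(\psi,g)$, $S=W_+\times Y_+$, and $\hat G(b)=G(x^*)+G'(x^*,b)$. Let
$$C=\{x\in X_0\mid G(x)\in S\},\qquad O=\{b\in X\mid\hat G(b)\in\operatorname{int}S\}.$$
By 3.3, $C$ is convex and closed in $X_0$. Since $\hat G$ is $S$-concave, $d\in\operatorname{core}O$.

Let $b\in O$, and let $\Lambda=\{\sigma\in S^*\mid\sigma(e)=1\}$ with $e\in\operatorname{int}S$. This set is weak\* compact. For each $\sigma\in\Lambda$, either $\sigma G(x^*)>0$, or $\sigma G(x^*)=0$ and $\sigma G'(x^*,b)>0$. In both cases $\sigma G(x^*+t_\sigma b)>0$ for some $t_\sigma>0$. The inequality persists for $\sigma'\in\Lambda$ near $\sigma$, and quasiconcavity gives $\sigma'G\ge0$ on $[x^*,x^*+t_\sigma b]$. A finite subcover shows that $x^*+tb\in C$ for small $t>0$.

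Consequently $O\subset\bigcup_n n((C\cap U)-x^*)$, where $U\subset X_0$ is a closed convex neighbourhood of $x^*$. As $O$ is nonmeagre, $\operatorname{int}C\ne\emptyset$. The open convex set $\bigcup_{s>0}s(\operatorname{int}C-x^*)$ is dense in $\operatorname{cone}(C-x^*)$, so it contains the core point $d$. Hence there are $t_0>0$ and a neighbourhood $U_1$ of $d$ with $x^*+tU_1\subset\operatorname{int}C$ for $0<t\le t_0$. In particular, $x(t)\in\operatorname{int}C$ for small $t$.

Suppose that $x\in\operatorname{int}C$ and $\psi(x)\notin\operatorname{int}W_+$. Then $\mu\psi(x)=0$ for some nonzero $\mu\in W_+^*$, and $x$ is a local minimum of $\mu\psi$. The corresponding functional $v_x$ is nonnegative, hence zero. By (3.3.1), $\mu\psi\le0$ on $X_0$. This contradicts $\mu\psi(x^*)=0$ and $\mu\psi'(x^*,d)>0$. ∎

**3.5.** For $x^*\in V$ consider the condition
$$h'(x^*,X)+\operatorname{cone}\{h(x^*)\}-T=Z.\tag{3.5.1}$$
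The map $h$ is *locally solvable* at $x^*$ if every $d$ with $h(x^*)+h'(x^*,d)\in T$ admits points $x(t)=x^*+td+o(t)$ such that $h(x(t))\in T$ for small $t>0$.

**3.6. Theorem (Strict Duality).** Assume 3.1 and (2.7.1). Let $x^*$ be optimal in (P), with $w^*=f(x^*)\in W_0$. Suppose that one of the following holds:

(a) $\operatorname{cone}(h(X_0)-T)$ is a closed subspace;

(b) (3.5.1) holds and $T$ has an interior point in its closed linear span;

(c) (3.5.1) holds and $h$ is locally solvable at $x^*$.

Then $(\mathcal D)$ has an optimal solution of the form $(x^*,w^*,\mu,\eta,\tau)$.

*Proof.* By 3.2 it suffices to find a Lagrangian $k$ at $w^*$ with $\mu\ne0$, $k(x^*)=0$ and $k'(x^*,\cdot)\le0$.

(a) By 1.8 and 3.3, hypothesis (H3) holds. Theorem 2.7 gives a Lagrangian with $\mu\neq0$ and $k\le0$ on $X_0$. Since $k(x^*)\ge0$, it has the required properties.

(b) Let $L=\overline{\operatorname{span}}\,T$, let $\pi:Z\to Z/L$ be the quotient map, and put $A=h(X_0)-T$. For $\tau\in L^\perp$, both $\tau h$ and $-\tau h$ are quasiconcave. By separation, $\pi h$ maps each segment $[x^*,y]$ into $[0,\pi h(y)]$. Hence $\pi h'(x^*,X)\subset\operatorname{cone}\pi(A)$, and (3.5.1) gives $0\in\operatorname{core}\pi(A)$.

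Identify $Z$ algebraically with $L\times Z/L$. Lemma 1.5 shows that $\operatorname{core}A\ne\emptyset$. Theorem 1.7, applied to $x\mapsto h(x)-T$, gives $\operatorname{int}A\ne\emptyset$.

If $0\notin\operatorname{int}A$, some nonzero $\tau\in Z'$ is nonpositive on $A$. Then $\tau\in T^*$, $\tau h(x^*)=0$ and $\tau h'(x^*,\cdot)\le0$, contrary to (3.5.1). So $0\in\operatorname{int}A$, and (a) holds.

(c) Use the notation of 3.4 and put $\hat h(d)=h(x^*)+h'(x^*,d)$. By local solvability, Lemma 3.4 and the optimality of $x^*$, no $d$ satisfies both $\hat G(d)\in\operatorname{int}S$ and $\hat h(d)\in T$.

The map $(\hat G,\hat h)$ is concave and closed on $X$. Also $0\in\operatorname{core}(\hat h(X)-T)$. Indeed, if $z=h'(x^*,d)+ch(x^*)-u$ with $c\ge0$ and $u\in T$, then $\varepsilon z\in\hat h(\varepsilon d)-T$ whenever $\varepsilon>0$ and $\varepsilon c\le1$.

Apply Theorem 2.6 to the program with objective $\hat G$, ordering cone $S$ and constraint $\hat h\in T$, at the value $0$. We obtain $(\mu,\eta,\tau)\in K^*$ with $(\mu,\eta)\ne0$ and
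$$k(x^*)+k'(x^*,d)\le0\qquad(d\in X).$$
Thus $k(x^*)=0$ and $k'(x^*,\cdot)\le0$.

Suppose that $\mu=0$. Then $\eta\ne0$, so $k(x_0)>0$ for the point $x_0$ of (2.7.1). Let $\mu'\in W_+^*\setminus\{0\}$. For small $\varepsilon>0$, the pseudoconcave function $k+\varepsilon\mu'\psi$ is larger at $x_0$ than at $x^*$. Therefore $\mu'\psi'(x^*,x_0-x^*)>0$. Since $\mu'$ is arbitrary, $\psi'(x^*,x_0-x^*)\in\operatorname{int}W_+$. By 3.4 with $g$ omitted, $\psi$ takes a value in $\operatorname{int}W_+$ on the feasible segment $[x^*,x_0]$. This contradicts optimality. ∎

**3.7. Remark.** Case (c) is Theorem 3.6 of [1] without arc-wise differentiability, subject to the two adjustments below. Case (b) also removes local solvability. It covers arbitrary systems of equations ($T=\{0\}$) and all finite dimensional $Z$.

The first adjustment is that [1] prints $+T$ in (3.5.1). The sign must be changed. For example, take $T=R^2_+$, $x^*=0$, $f(x)=x_3$ and
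$$h(x)=\big(x_1-(x_2^2+x_3^2)^{1/2},\ x_2-x_1\big).$$
The printed condition and local solvability hold, but there is no multiplier.

The second is that $Z$ cannot be an arbitrary locally convex space. Take $X=\ell^2$, let $Z$ be $\ell^2$ with coordinatewise convergence, and put $T=\{0\}$, $h(x)=x$ and $f(x)=\sum x_n/n$. Again there is no multiplier.

**3.8. Remark.** For a general cone, (3.5.1) alone is insufficient, even for continuous concave data. Let $X_0=X=Z=\ell^2$, $T=\ell^2_+$, $f(x)=x_1$, and
$$h_1(x)=x_1,\qquad h_{n+1}(x)=x_{n+1}-2^{-n}\|x\|^2-2(x_n-4^{-n})_+ .$$
Dominated convergence gives $h'(0,d)=d$. A nonzero feasible point would satisfy $x_n\ge2^{1-n}\|x\|^2\ge2\cdot4^{-n}$ for large $n$. Then $x_{n+1}\ge x_n>0$ for large $n$, which is impossible in $\ell^2$. Hence $V=\{0\}$. Stationarity at $0$ would require $\mu+\tau_1=0$ with $\mu>0$ and $\tau_1\ge0$.

## 4. DUALITY IN VECTOR FRACTIONAL PROGRAMMING

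**4.1. Introduction.** The fractional programs of [1] have concave numerators, convex denominators and finitely many concave constraints. Theorem 2.7 allows operator constraints and replaces these separate assumptions by one assumption on the whole system.

**4.2. Definitions.** Let $a_{ij},b_{ij}$ $(1\le i\le p,\ 1\le j\le p_i)$ be real functions on $X_0$, with $b_{ij}>0$. Program (p) is (P) with $W_+=R_+^p$ and
$$f_i(x)=\min_j\ a_{ij}(x)/b_{ij}(x).$$
Put $s=\sum p_i$, $W_0=R^p_+$, $\tilde W_+=R^s_+$, and $\varphi(x,w)=(a_{ij}(x)-w_ib_{ij}(x))_{i,j}$. Then (2.2.1) holds, and (D) becomes
$$\left.\begin{array}{l}w\to\inf\\[2pt] \sum_{i,j}\mu_{ij}\big(a_{ij}(x)-w_ib_{ij}(x)\big)+\eta g(x)+\tau h(x)\le0\quad\forall x\in X_0\\[2pt] w\in R^p_+,\quad\mu\in R^s_+\setminus\{0\},\quad\eta\in Y_+^*,\quad\tau\in T^* .\end{array}\right\}\tag{d}$$
Let $\Phi=((a_{ij}),(-b_{ij}),g,h)$, ordered by $R_+^{2s}\times Y_+\times T$.

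**4.3. Theorem.** Let $X$ and $Z$ be Fréchet spaces, let (2.7.1) hold, and let $\operatorname{cone}(h(X_0)-T)$ be a closed subspace. Assume either that

(i) $X$ is separable, $X_0$ and all the data are Borel, and $\Phi$ is concavelike; or that

(ii) $X_0$ is convex and open or closed, $\Phi$ is concavelike on segments, and all $a_{ij}$, $-b_{ij}$, $\eta g$, $\tau h$ $(\eta\in Y_+^*,\ \tau\in T^*)$ are upper semicontinuous.

Then every nonnegative supremum of (p) is an attained infimum of (d). A vector with positive coordinates is an infimum of (d) if and only if it lies on the boundary of $f(V)-\operatorname{int}R^p_+$.

*Proof.* For $w\ge0$, the map $F_w$ is the image of $\Phi$ under an order preserving linear map. It inherits concavelikeness, on $X_0$ or on segments. It is Borel in case (i) and closed in case (ii). Theorem 2.7 applies. ∎

**4.4. Remark.** Case (i) covers finitely supported mixed decisions with no convexity or continuity assumptions. Let $U$ be a complete separable metric space and $Z$ a separable Fréchet space. Take arbitrary Borel data $a_{ij}$, $b_{ij}>0$ and $h$ on $U$, omit $g$, and extend the data to finite mixtures by averaging.

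The mixtures are parametrized by the disjoint union of the spaces $\Delta_n\times U^n$, where $\Delta_n$ is the simplex of $n$ weights. This union is a Polish space, so it can be identified with a Borel set $X_0\subset R^{\mathbb N}$. The set $\Phi(X_0)=\operatorname{co}\Phi(U)$ is convex.

Suppose that $\operatorname{cone}(\operatorname{co}h(U)-T)$ is a closed subspace. Then $0\in\operatorname{co}h(U)-T$, so (2.7.1) holds and Theorem 4.3 applies. The constraint of (d) need only be checked at the points of $U$.
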